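# Mixed-integer sets from two rows with several bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux and Weismantel proved that, for a two-row mixed-integer set with one bounded non-basic variable, the lattice point free polygon of a facet has at most five vertices. They left the case of several bounds open. We treat $k$ bounded variables in their setting, in which the unbounded rays positively span the plane and the facet has positive coefficients on the unbounded variables. We show that the largest possible number of vertices lies between $\frac{3}{10}k^2-3k$ and $\frac38k^2+3k+4$. It is exactly seven for $k=2$. For facets in which the bounded variables together can contribute at most the right-hand side, it is exactly $k+4$ for every $k$.

**Keywords** Mixed Integer Programming, Two Rows, Bounded Variables, Lattice-Point-Free Polygons, Zonotopes

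## 1 Introduction

Two rows of a simplex tableau, together with the bounds on the non-basic variables, define the set

$$P_I:=\Big\{(x,s)\in\mathbb Z^2\times\mathbb R^n_+ : x=f+\sum_{j\in N}s_jr^j,\ \ s_j\le u_j\text{ for }j\in N\Big\}.$$

Here $N=\{1,\dots,n\}$, $f\in\mathbb Q^2$, the *rays* $r^j\in\mathbb Q^2$ are nonzero, and $u_j\in(0,\infty]$. Let $B$ index the finite bounds, and put $U:=N\setminus B$ and $k:=|B|$. We write $R$ for the matrix of rays and $\Omega$ for the box $\{s\in\mathbb R^n:0\le s\le u\}$. An inequality $\alpha\cdot s\ge1$ with $\alpha\ge0$ is in *standard form*. It is represented in the plane by

$$L_\alpha:=\{f+Rs: s\in\Omega,\ \alpha\cdot s\le1\}.$$

As in [2], we suppose that the unbounded rays positively span $\mathbb R^2$ and that $\alpha_j>0$ for $j\in U$. The second condition excludes only split cuts.

For $k=0$, Andersen, Louveaux, Weismantel and Wolsey [1] showed that the polygon $L_\alpha$ of a facet of $\operatorname{conv}(P_I)$ is a triangle or a quadrilateral. Cornuéjols and Margot [6] determined which of these give facets. Basu, Hildebrand and Köppe [4] refined their conditions by counting the degrees of freedom available for tilting the sides. For $k=1$, Andersen, Louveaux and Weismantel [2] showed that $L_\alpha$ has at most five vertices and is determined by at most six variables. They asked for a description of the polygons when $k\ge2$. We know of no later result on this question.

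In this paper we determine the order of growth of the largest number $v(k)$ of vertices of such a polygon. We prove that

$$\tfrac3{10}k^2-3k\ \le\ v(k)\ \le\ \min\Big\{\tfrac12k(k+1)+4,\ \ \tfrac38k^2+3k+4\Big\}.$$

The upper bound does not depend on $n$, contains the bounds of [1, 2], and is attained for $k\le2$. For facets with $\sum_{j\in B}\alpha_ju_j\le1$, the exact maximum is $k+4$. The upper bounds rest on a characterization of the facets by at most four vectors in the plane. It implies that all but four of the points $f+r^j/\alpha_j$ with $\alpha_j>0$ lie on four lines.

The polygon $L_\alpha$ is a planar section of a three-dimensional zonotope. Such sections can have quadratically many vertices, as Eppstein's "Ukrainian Easter egg" shows; see Bern et al. [5] and Rörig, Witte and Ziegler [8]. Our lower bound borrows from [8] the idea of a zigzag of two families of lines that is crossed by a third family. We nest three zigzags in four families, and we show that the resulting polygon belongs to a facet of a mixed-integer hull.

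Sect. 2 describes the sides of $L_\alpha$ by linear programming duality. In Sect. 3 we use tight representations of integer points to characterize the facets. Sect. 4 contains the main theorem and its proof, including upper bounds for full-dimensional hulls without the spanning condition.

## 2 Basic polyhedral properties of $L_\alpha$

After some bounded variables are complemented, every non-trivial valid inequality is in standard form [2, Lemma 1]. A facet in standard form with $\alpha_j=0$ for some $j\in U$ is a split cut [2, Lemma 3]. *From now on, every inequality is in standard form and has $\alpha_j>0$ for all $j\in U$.* Thus $L_\alpha$ is bounded. We allow parallel rays, and zero coefficients on $B$.

The next assumption is the one made in [2, Sect. 4.1]. It is in force except in Sect. 4.5.

**Assumption 1** $\operatorname{cone}\{r^j:j\in U\}=\mathbb R^2$.

It implies that $\operatorname{conv}(P_I)$ has dimension $n$ [2, Observation 1], and that $f$ is interior to $L_\alpha$.

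Following [2], a *representation* of $x\in\mathbb R^2$ is a vector $s\in\Omega$ with $x=f+Rs$. It is *tight* if $\alpha\cdot s=1$. A valid inequality defines a facet exactly when the tight representations of integer points span $\mathbb R^n$. The *weight* of variable $j$ is $w_j:=\alpha_ju_j$, which is infinite for $j\in U$. We put $w(B):=\sum_{j\in B}w_j$ and $t^+:=\max\{t,0\}$.

Our main tool is the polygon

$$Q:=\{y\in\mathbb R^2: y\cdot r^j\le\alpha_j\text{ for }j\in U\},$$

which has the origin in its interior. For $y\in Q$ define

$$J(y):=\{j: y\cdot r^j=\alpha_j\},\qquad J^+(y):=\{j:y\cdot r^j>\alpha_j\}\subseteq B,$$

$$F(y):=\{s\in\Omega: s_j=u_j\text{ for }j\in J^+(y),\ \ s_j=0\text{ for }j\notin J(y)\cup J^+(y)\},$$

$$\psi_y(x):=y\cdot(x-f)-\sum_{j\in J^+(y)}u_j(y\cdot r^j-\alpha_j).$$

**Lemma 1** *Suppose $x$ has a representation.*

*(i) For every $y\in Q$ and every representation $s$ of $x$, we have $\psi_y(x)\le\alpha\cdot s$, with equality if and only if $s\in F(y)$.*

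*(ii) The minimum of $\alpha\cdot s$ over the representations of $x$ equals $\max_{y\in Q}\psi_y(x)$.*

*Proof:* Part (i) follows from the identity

$$\alpha\cdot s-\psi_y(x)=\sum_{j\in J^+(y)}(u_j-s_j)(y\cdot r^j-\alpha_j)+\sum_{j\notin J^+(y)}s_j(\alpha_j-y\cdot r^j).$$

Part (ii) is linear programming duality, with $y$ the multiplier of $Rs=x-f$. ■

In particular, $\psi_y\le1$ on $L_\alpha$. We say that $y\in Q$ *supports* $x\in L_\alpha$ if $\psi_y(x)=1$. In that case every representation of $x$ with $\alpha\cdot s\le1$ is tight and belongs to $F(y)$.

**Lemma 2** *Let $c\ne0$, and let $G$ be the face of $L_\alpha$ on which $c\cdot x$ is maximal. Some positive multiple $y\in Q$ of $c$ has the following properties.*

*(i) It supports every point of $G$.*

*(ii) If $G$ is a side, then the rays $r^j$ with $j\in J(y)$ span $\mathbb R^2$.*

*(iii) If $w(B)\le1$, then $y$ is on the boundary of $Q$.*

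*Proof:* By duality, the maximum of $c\cdot(x-f)$ over $L_\alpha$ is the minimum of

$$\theta(\lambda):=\lambda+\sum_{j\in B}u_j(c\cdot r^j-\lambda\alpha_j)^+\qquad\text{over}\qquad\lambda\ge\lambda_0:=\max_{j\in U}\frac{c\cdot r^j}{\alpha_j}.$$

Assumption 1 gives $\lambda_0>0$. The function $\theta$ is piecewise linear and tends to infinity. We may therefore choose a minimizer $\lambda$ that is either $\lambda_0$ or a breakpoint. If $w(B)\le1$, then $\theta$ is non-decreasing, and we choose $\lambda_0$.

Put $y:=c/\lambda$. Then $y\in Q$, (iii) holds, and $y\cdot r^j=\alpha_j>0$ for some $j$. For $x\in G$, dividing $c\cdot(x-f)=\theta(\lambda)$ by $\lambda$ gives (i).

Two distinct points of $G$ have representations in $F(y)$. Their difference is a nonzero vector orthogonal to $y$, and it lies in the span of the rays indexed by $J(y)$. One of these rays is not orthogonal to $y$, so (ii) follows. ■

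When all coefficients are positive, the sides can be read off from the points $z^j:=f+r^j/\alpha_j$. Let $\ell$ be a line not through $f$. A point is *beyond* $\ell$ if $\ell$ strictly separates it from $f$. Let $w^+(\ell)$ and $w^0(\ell)$ be the total weights of the variables whose points are beyond $\ell$ and on $\ell$, respectively. We call $\ell$ *critical* if it contains two distinct points $z^j$ and

$$w^+(\ell)<1<w^+(\ell)+w^0(\ell).\tag{1}$$

Write a critical line as $\ell=\{z:y\cdot(z-f)=1\}$. Then $y\in Q$, because $w^+(\ell)$ is finite. The sets $J(y)$ and $J^+(y)$ index the points on and beyond $\ell$. Put

$$E(\ell):=\{f+Rs:s\in F(y),\ \alpha\cdot s=1\}.$$

The next lemma is a form of the known correspondence between sections of zonotopes and line arrangements [5, 8].

**Lemma 3** *Suppose $\alpha_j>0$ for all $j$. Then $\ell\mapsto E(\ell)$ is a bijection from the critical lines to the sides of $L_\alpha$, and $E(\ell)$ is parallel to $\ell$. Every relative interior point of $E(\ell)$ has a tight representation with $0<s_j<u_j$ whenever $z^j\in\ell$.*

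*Proof:* Let $\ell$ be critical, and put $\Phi:=\{s\in F(y):\alpha\cdot s=1\}$. By (1), $\Phi$ contains points with $0<s_j<u_j$ for all $j\in J(y)$. These points form its relative interior.

By Lemma 1, the image $E(\ell)$ of $\Phi$ is the face $\{x\in L_\alpha:\psi_y(x)=1\}$. If $z^i\neq z^j$ are on $\ell$, then moving in $\Phi$ along $e_i/\alpha_i-e_j/\alpha_j$ moves the image along $z^i-z^j$. Here $e_i,e_j$ are unit vectors. Hence $E(\ell)$ is a side with outer normal $y$. The last assertion holds because affine maps take relative interiors onto relative interiors.

Two distinct critical lines giving the same side would be parallel and on the same side of $f$. The nearer one would then have $w^+>1$, contradicting (1).

Finally, given a side, take $y$ from Lemma 2. The line $\{z:y\cdot(z-f)=1\}$ contains two distinct points $z^j$. It satisfies (1), since otherwise $\Phi$ would have at most one point. ■

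A bounded variable with $\alpha_j=0$ simply adds the Minkowski summand $[0,u_j]r^j$ to $L_\alpha$.

**Lemma 4** *If the four vertices of $[0,1]^2$ are on the boundary of $L_\alpha$, then $\alpha\cdot s\ge1$ is valid for $P_I$.*

*Proof:* By Assumption 1, a point having a representation with $\alpha\cdot s<1$ is interior to $L_\alpha$. Suppose there is an interior integer point, and choose one, $x$, nearest to $(\frac12,\frac12)$. It is not a vertex of the square, but it is congruent modulo $2$ to a vertex $x'$. Then $(x+x')/2$ is an interior integer point that is strictly nearer, a contradiction. ■

**Example 1:** Consider the set given by $s_4\le\frac34$, $s_5\le\frac12$ and

$$5x=\binom21+\binom{-3}{-1}s_1+\binom1{-1}s_2+\binom24s_3+\binom0{14}s_4+\binom5{-1}s_5,$$

together with the inequality $s_1+\dots+s_5\ge1$. Assumption 1 holds because $3r^1+5r^2+2r^3=0$. The points $z^1,\dots,z^5$ are

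$$(-\tfrac15,0),\quad(\tfrac35,0),\quad(\tfrac45,1),\quad(\tfrac25,3),\quad(\tfrac75,0).$$

There are seven critical lines.

| points on $\ell$ | 1, 2, 5 | 2, 3 | 3, 4 | 4, 5 | 3, 5 | 1, 3 | 1, 4 |
|---|---|---|---|---|---|---|---|
| points beyond $\ell$ | none | 5 | 5 | none | 4 | 4 | none |

Thus $L_\alpha$ is a heptagon. Its vertices are

$$(-\tfrac15,0),\ (1,0),\ (\tfrac{11}{10},\tfrac12),\ (\tfrac9{10},\tfrac32),\ (\tfrac{13}{20},\tfrac94),\ (\tfrac12,\tfrac52),\ (\tfrac14,\tfrac94).$$

Lemma 4 shows that the inequality is valid. ■

## 3 Tight representations of integer points

Let $\alpha\cdot s\ge1$ be valid, and suppose that $X_\alpha:=L_\alpha\cap\mathbb Z^2$ is non-empty. Every point of $X_\alpha$ has a tight representation and lies on the boundary of $L_\alpha$ [2, Lemma 2]. A convex polygon with integer vertices and no interior integer point has at most four vertices [3]. Hence $\operatorname{conv}(X_\alpha)$ has vertices $x^1,\dots,x^q$ with $q\le4$. We number them cyclically, with $x^{q+1}=x^1$.

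Let $X^i$ consist of $x^i$ and the points of $X_\alpha$ strictly between $x^i$ and $x^{i+1}$. These sets cover $X_\alpha$.

**Definition 1** *A* frame *is a list $y^1,\dots,y^q\in Q$ such that $y^i$ supports every point of $X^i$.*

Choose $\hat x^i\in X^i$, different from $x^i$ if possible. An affine function that is at most $1$ on a segment, and equals $1$ at an inner point, equals $1$ on the whole segment. So any $y$ that supports $\hat x^i$ supports all of $X^i$. If $X^i\ne\{x^i\}$, it also supports $x^{i+1}$. By Lemma 1(ii), frames exist.

For $y\in Q$ put

$$K(y):=\{d\in\mathbb R^n:Rd=0,\ d_j=0\text{ for }j\notin J(y)\}.$$

Theorem 1 of [2] reduces the equations of a facet to one equation per vertex of $\operatorname{conv}(X_\alpha)$, together with linear dependences among the rays. The following theorem is a dual version of that reduction.

**Theorem 1** *Let $s^i$ be a tight representation of $x^i$ for $i=1,\dots,q$. The valid inequality $\alpha\cdot s\ge1$ defines a facet if and only if every frame satisfies*

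$$\operatorname{span}\{s^1,\dots,s^q\}+K(y^1)+\dots+K(y^q)=\mathbb R^n.\tag{2}$$

*Proof:* Let $T$ be the span of the tight representations of integer points. We show that the left side of (2) contains $T$ for every frame, and equals $T$ for some frame.

Let $s$ be a tight representation of $x\in X^i$. Write $x=\lambda x^i+(1-\lambda)x^{i+1}$, taking $\lambda=1$ if $x=x^i$. Both $s$ and $s^i$ are in $F(y^i)$, and so is $s^{i+1}$ if $\lambda<1$. Therefore

$$s-\lambda s^i-(1-\lambda)s^{i+1}\in K(y^i).$$

This proves the inclusion.

A linear program with a finite optimum has a strictly complementary pair of optimal primal and dual solutions [7]. Apply this to the program of Lemma 1(ii) for $\hat x^i$. We obtain a tight representation $\hat s$ and a supporting vector $y^i$. For $j\in J(y^i)$, the multipliers of the two bounds on $s_j$ are equal, where an absent bound has multiplier zero. They cannot both be positive, so both vanish. Strict complementarity gives $0<\hat s_j<u_j$.

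Every $d\in K(y^i)$ satisfies $\alpha\cdot d=y^i\cdot Rd=0$. Hence $\hat s+\varepsilon d$ is a tight representation of $\hat x^i$ for small $\varepsilon$. Thus $K(y^i)\subseteq T$ for this frame. ■

**Corollary 1** *For any frame of a facet, the set $J(y^1)\cup\dots\cup J(y^q)$ contains $U$ and misses at most four indices of $B$.*

*Proof:* Let $I$ be the set of missed indices. The spaces $K(y^i)$ vanish on $I$. By (2), the restrictions of $s^1,\dots,s^q$ span $\mathbb R^I$, so $|I|\le4$. For $j\in I\cap U$, the relations $s^i\in F(y^i)$ would give $s^i_j=0$ for all $i$, which is impossible. ■

**Example 1 (continued):** The point $(0,0)$ has the tight representations $(\frac34,\frac14,0,0,0)$ and $(\frac78,0,0,0,\frac18)$. The points $(1,0)$, $(0,1)$ and $(1,1)$ have the tight representations

$$(0,\tfrac12,0,0,\tfrac12),\qquad(\tfrac23,0,0,\tfrac13,0),\qquad(0,0,\tfrac14,\tfrac14,\tfrac12).$$

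These five vectors are linearly independent, so the heptagon belongs to a facet. There is a frame whose sets $J(y^i)$ are $\{1,2,5\}$, taken twice, $\{3,4\}$ and $\{1,4\}$. ■

## 4 The number of vertices of $L_\alpha$

The following is the result that we extend.

**Theorem 2** ([1, 2]) *Suppose that Assumption 1 holds and no two rays have the same direction. Let $\alpha\cdot s\ge1$ be a facet in standard form with $\alpha_j>0$ for $j\in U$. Then $L_\alpha$ has at most four vertices if $k=0$, and at most five if $k=1$.*

Our main result covers every $k$.

**Theorem 3** *Consider all sets $P_I$ with $|B|=k$ that satisfy Assumption 1, and all their facets $\alpha\cdot s\ge1$ in standard form with $\alpha_j>0$ for $j\in U$. Let $v(k)$ be the largest number of vertices of $L_\alpha$.*

*(i) $v(k)\le\frac12k(k+1)+4$, with equality for $k=0,1,2$.*

*(ii) $\frac3{10}k^2-3k\le v(k)\le\frac38k^2+3k+4$.*

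*(iii) Among those facets with $\sum_{j\in B}\alpha_ju_j\le1$, the largest number of vertices is exactly $k+4$.*

*(iv) Each polygon $L_\alpha$ is already generated by the bounded variables and at most $\min\{k+4,8\}$ unbounded variables.*

We prove the upper bounds and (iv) in Sect. 4.1, and the lower bounds in Sects. 4.2–4.4.

### 4.1 General upper bounds

Fix a facet and a frame. Let $Y$ be the set of distinct points of the frame, so $|Y|\le4$. Consider the lines

$$H_j:=\{y:y\cdot r^j=\alpha_j\},\qquad j\in N,$$

where coinciding lines are counted once. Such a line is a *boundary line* if it contains a side of $Q$, and a *chord* if it meets the interior of $Q$. Any other line meets $Q$ in at most one point, which is then a vertex of $Q$.

Let $e$ be the number of boundary lines and $h$ the number of chords. Chords come from bounded variables, so $h\le k$. For $y\in Q$, let $h(y)$ be the number of chords through $y$, and let $m(y)$ be the number of chords and boundary lines through $y$. We call $y$ a *node* if $m(y)\ge2$.

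**Lemma 5** *The number of sides of $L_\alpha$ is at most the number of nodes. If $w(B)\le1$, it is at most the number of nodes on the boundary of $Q$.*

*Proof:* Lemma 2 assigns to each side an outer normal $y\in Q$ that lies on two non-parallel lines $H_j$. Either both are chords or boundary lines, or $y$ is a vertex of $Q$. In both cases $y$ is a node. Distinct sides have distinct outer normals. The second assertion follows from Lemma 2(iii). ■

The facet property forces many lines to be concurrent.

**Lemma 6** $\displaystyle e+h\le4+\sum_{y\in Y}(m(y)-2)^+.$

*Proof:* Let $\mathcal H$ be the set of all distinct lines $H_j$, and let $\tilde m(y)$ count those through $y$. Fix an equation $y\cdot r^H=\alpha_H$ for each $H\in\mathcal H$. If $H_j=H$, then $(r^j,\alpha_j)=\rho_j(r^H,\alpha_H)$ with $\rho_j\ne0$. Define a linear surjection $\pi:\mathbb R^n\to\mathbb R^{\mathcal H}$ by

$$\pi(d)_H:=\sum_{j:\,H_j=H}\rho_jd_j.$$

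For $d\in K(y)$, the vector $\pi(d)$ is a linear dependence among the normals $r^H$ of the lines through $y$. These normals are nonzero and pairwise independent. Hence $\dim\pi(K(y))\le(\tilde m(y)-2)^+$. Applying $\pi$ to (2) gives

$$|\mathcal H|\le4+\sum_{y\in Y}(\tilde m(y)-2)^+.$$

Now delete the lines that are neither chords nor boundary lines. Each of them contains at most one point of $Y$. Each deletion therefore lowers the left side by one and the right side by at most one. ■

*Proof of the upper bounds in Theorem 3:* List the $e$ vertices of $Q$ and the $2h$ endpoints of the chords in $Q$. The points listed are the boundary nodes, and the node $y$ occurs $m(y)-1$ times. The number $b$ of boundary nodes thus satisfies

$$b=e+2h-\sum_{\text{boundary nodes }y}(m(y)-2)\ \le\ 4+h+\sum_{y\in Y\cap\operatorname{int}Q}(m(y)-2)^+,\tag{3}$$

where the inequality follows from Lemma 6.

Suppose $w(B)\le1$. Each $\hat x^i$ lies on the boundary of $L_\alpha$, so Lemma 2 provides a frame on the boundary of $Q$. For this frame, (3) gives $b\le k+4$. With Lemma 5, this is the upper bound in (iii).

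In general, let $V$ be the set of interior nodes, and put $t_y:=(h(y)-1)^+$. For $y\in V$ we have $m(y)=h(y)$. By (3), the total number of nodes is at most $4+h+\sum_{y\in V}t_y$. Moreover,

$$t_y=\binom{h(y)}2-\binom{t_y}2\qquad\text{and}\qquad\sum_{y\in V\cup Y}\binom{h(y)}2\le\binom h2,$$

because two chords meet at most once. Summing $t_y$ over $V\cup Y$, we conclude that the number of nodes is at most

$$4+h+\binom h2-\sum_{y\in Y}\binom{t_y}2.\tag{4}$$

Dropping the last sum gives the upper bound in (i).

By Corollary 1, all but at most four chords pass through $Y$. Hence $S:=\sum_{y\in Y}t_y\ge h-8$. If $h\ge10$, then $S\ge h-8\ge 2$, and the Cauchy–Schwarz inequality gives

$$\sum_{y\in Y}\binom{t_y}2\ \ge\ \frac{S^2}8-\frac S2\ \ge\ \frac{(h-8)(h-12)}8.$$

In this case (4) is at most $\frac38h^2+3h-8$. If $h\le9$, then $4+h+\binom h2\le\frac38h^2+3h+4$. This proves the upper bound in (ii). ■

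*Proof of Theorem 3(iv):* By Lemma 1(ii), $L_\alpha$ depends on the unbounded variables only through $Q$. So $e$ of them suffice.

By Corollary 1, every boundary line passes through $Y$. A point of $Q$ lies on at most two boundary lines, and an interior point lies on none. Hence $e\le8$.

If some $y\in Y\cap\operatorname{int}Q$ has $m(y)\ge3$, then $k\ge3$ and $e\le6$. Otherwise only boundary points contribute to the sum in Lemma 6, each at most $h(y)$. That sum is then at most $2h$, so $e\le h+4\le k+4$. ■

### 4.2 A construction of facets

We work in a plane with coordinates $(\xi,\eta)$ and choose the lattice last. Consider the convex quadrilateral with corners

$$p^1=(-1,-2),\qquad p^2=(1,-2),\qquad p^3=(1,-1),\qquad p^4=(-1,1).$$

Let $\ell_i$ be the line through $p^i$ and $p^{i+1}$, where $p^5=p^1$. These four lines are $\eta=-2$, $\xi=1$, $\xi+\eta=0$ and $\xi=-1$.

Let $z^1,\dots,z^M$ be distinct rational points on these lines, different from the corners. Let $f$ be a rational interior point of the triangle $p^1p^2p^3$. Each of the $M+4$ points $z$ gives a variable with ray $z-f$ and coefficient $1$. By choosing $f$ off finitely many lines, we can also ensure that no two rays are parallel.

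Fix positive rationals $\omega_1,\dots,\omega_M$ and $\tau$. The bounds depend on a parameter $\varepsilon>0$:

- the variables of $p^1,p^2,p^3$ are unbounded;
- the variable of $z^j$ has the bound $\varepsilon\omega_j$;
- the variable of $p^4$ is either unbounded or has the bound $1-\varepsilon\tau$.

Assumption 1 holds, and the weights equal the bounds.

**Lemma 7** *For every sufficiently small rational $\varepsilon>0$, the lines $\ell_1,\dots,\ell_4$ are critical. Moreover, after a rational affine change of coordinates in the plane, $\sum_js_j\ge1$ defines a facet of $\operatorname{conv}(P_I)$.*

*Proof:* Each $\ell_i$ contains two corners, at least one of infinite weight. No corner is beyond it, so $w^+(\ell_i)=O(\varepsilon)$. Hence $\ell_i$ is critical.

Consider the tight representations of points of $E(\ell_i)$. The variables of the two corners off $\ell_i$ vanish, and those of the points $z^j$ are $O(\varepsilon)$. The remaining mass $1-O(\varepsilon)$ can be divided freely between $p^i$ and $p^{i+1}$, subject at most to the bound $1-\varepsilon\tau$. So $E(\ell_i)$ converges to the segment $[p^i,p^{i+1}]$ as $\varepsilon\to0$.

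The points

$$\bar x^1=\tfrac12p^1+\tfrac12p^2,\quad\bar x^2=\tfrac15p^2+\tfrac45p^3,\quad\bar x^3=\tfrac12p^3+\tfrac12p^4,\quad\bar x^4=\tfrac25p^4+\tfrac35p^1\tag{5}$$

are $(0,-2)$, $(1,-\frac65)$, $(0,0)$ and $(-1,-\frac45)$. They form a non-degenerate parallelogram.

Choose rational points $x^3,x^4$ on the lines spanned by $E(\ell_3),E(\ell_4)$, converging to $\bar x^3,\bar x^4$. The lines spanned by $E(\ell_1)$ and $E(\ell_2)$ are horizontal and vertical. They therefore contain unique points $x^1,x^2$ with $x^1+x^3=x^2+x^4$. These points are rational and converge to $\bar x^1,\bar x^2$.

For small $\varepsilon$, each $x^i$ is in the relative interior of $E(\ell_i)$. Change coordinates so that $x^1,\dots,x^4$ become the vertices of the unit square. The inequality is then valid by Lemma 4.

Let $\beta$ be orthogonal to all tight representations of integer points, and write $\beta(z)$ for its entry at the variable of $z$. We must show that $\beta=0$.

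By Lemma 3, $x^i$ has a tight representation $s^i$ in which all variables of points on $\ell_i$ are strictly between their bounds. Suppose $z^j=\lambda p^i+(1-\lambda)p^{i+1}$ with $\lambda\in\mathbb R$. Changing the three corresponding variables by a small multiple of $(1,-\lambda,\lambda-1)$ gives another tight representation of $x^i$. Hence

$$\beta(z^j)=\lambda\beta(p^i)+(1-\lambda)\beta(p^{i+1}).\tag{6}$$

The coefficients in (6) do not depend on $\varepsilon$. Substitute one such relation for each $z^j$ into the equations $\beta\cdot s^i=0$. This gives four homogeneous equations in $\beta(p^1),\dots,\beta(p^4)$. As $\varepsilon\to0$, their matrix converges to the matrix of coefficients in (5), whose determinant is

$$\tfrac12\cdot\tfrac15\cdot\tfrac12\cdot\tfrac25-\tfrac12\cdot\tfrac45\cdot\tfrac12\cdot\tfrac35=-\tfrac1{10}.$$

For small $\varepsilon$, the vector $\beta$ therefore vanishes at the corners. By (6), $\beta=0$. ■

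A change of coordinates preserves the number of sides. By Lemma 3, it remains to place the points $z^j$ so that there are many critical lines.

### 4.3 The case of small weights

Leave $p^4$ unbounded, and take $M=k$ with

$$z^j=\Big(1+\frac j{k+1},\,-2\Big),\qquad\omega_j=1.$$

The line through $z^j$ and $p^3$ has slope $-(k+1)/j<-1$, so no corner is beyond it. Since $p^3$ has infinite weight, this line is critical when $k\varepsilon<1$.

Together with $\ell_1,\dots,\ell_4$, we obtain $k+4$ distinct critical lines, while $w(B)=k\varepsilon<1$. This completes the proof of Theorem 3(iii). It also gives equality in (i) for $k=0,1$. Example 1 gives equality for $k=2$. ■

### 4.4 The case of many bounds

We now prove the lower bound in Theorem 3(ii). For $k\le12$ it follows from $v(k)\ge k+4$, so let $k\ge13$.

Let $g$ be an integer nearest to $(2k+3)/20$. Then $g\ge1$ and $6g\le k-1$. Put $M:=k-1$, and let $p^4$ be bounded, so that $|B|=k$. Divide $1,\dots,M$ into four consecutive blocks, and assign a *type* $\kappa_j$ to each index as follows.

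| block | length | $\kappa_j$ for odd $j$ | $\kappa_j$ for even $j$ |
|---|---|---|---|
| I | $2g$ | $-\infty$ | $1$ |
| II | $2g$ | $+\infty$ | $-1$ |
| III | $2g$ | $1$ | $-1$ |
| IV | $D:=k-1-6g$ | $0$ | $0$ |

Let $\sigma_j:=(-1)^j$. For a small rational $\delta>0$, define

$$z^j:=\begin{cases}(\pm1,\ \sigma_j\delta^j)&\text{if }\kappa_j=\pm1,\\ (-\sigma_j\delta^j,\ \sigma_j\delta^j)&\text{if }\kappa_j=0,\\ (\pm2\delta^{-j},\ -2)&\text{if }\kappa_j=\pm\infty.\end{cases}$$

These points are distinct, differ from the corners, and lie on $\ell_1,\dots,\ell_4$. Set

$$\omega_j:=2^{-j},\qquad\tau:=\sum_{j\le M,\ j\text{ even}}2^{-j}.$$

Call a pair $j<l$ *good* if $j$ and $j+1$ belong to the same block and $\kappa_l$ is strictly between $\kappa_j$ and $\kappa_{j+1}$. Let $\ell_{jl}$ be the line through $z^j$ and $z^l$.

**Lemma 8** *For sufficiently small $\delta$, the lines $\ell_{jl}$ of the good pairs are distinct and non-vertical. Each of them has the following properties.*

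*(a) The corner $p^4$ is strictly above it, and $p^1,p^2,p^3$ are strictly below it.*

*(b) For $i<j$, the point $z^i$ is strictly above it if $i$ is even, and strictly below it if $i$ is odd.*

*(c) The point $z^{j+1}$ is strictly above it if $j$ is even, and strictly below it if $j$ is odd.*

*Proof:* Encode the line $\eta=\mu\xi+\nu$ by $\zeta=(\mu,\nu)$. The signed height of $z^i$ above this line is a positive multiple of

$$G_i(\zeta):=\sigma_i\delta^i-\gamma_i\cdot\zeta.$$

For a finite type, $\gamma_i=(\xi_i,1)$, where $\xi_i$ is the first coordinate of $z^i$. For the type $\pm\infty$, we have $\gamma_i=(\pm1,\delta^i/2)$; here we use that infinite types occur only at odd indices. As $\delta\to0$, the vector $\gamma_i$ converges to $\bar\gamma_i=(\kappa_i,1)$ or $\bar\gamma_i=(\pm1,0)$, respectively.

For a good pair, $\bar\gamma_j$ and $\bar\gamma_l$ are linearly independent. Inspection of blocks I–III shows that

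$$\bar\gamma_l=\lambda\bar\gamma_j+\lambda'\bar\gamma_{j+1}\qquad\text{with }\lambda,\lambda'>0.\tag{7}$$

For small $\delta$, the equations $G_j(\zeta)=G_l(\zeta)=0$ have a unique solution $\zeta$, which encodes $\ell_{jl}$. Since $l>j$, the vector $\delta^{-j}\zeta$ converges to the solution $\bar\zeta$ of

$$\bar\gamma_j\cdot\bar\zeta=\sigma_j,\qquad\bar\gamma_l\cdot\bar\zeta=0.$$

In particular $\zeta\to0$, which gives (a). For $i<j$ we have $\delta^{-i}G_i(\zeta)\to\sigma_i$, which gives (b). By (7),

$$\delta^{-j}G_{j+1}(\zeta)\ \to\ -\bar\gamma_{j+1}\cdot\bar\zeta=\frac{\lambda}{\lambda'}\,\sigma_j,$$

which gives (c).

It remains to prove distinctness. By (b), $j$ is the least index of a point $z^i$ on $\ell_{jl}$, so the line determines $j$. Consider good pairs $(j,l)$ and $(j,l')$ with $l\ne l'$.

If $\kappa_l\ne\kappa_{l'}$, then the two limits $\bar\zeta$ are nonzero and orthogonal to independent vectors. They differ, so the lines differ for small $\delta$. If $\kappa_l=\kappa_{l'}$, then the line through $z^l$ and $z^{l'}$ is one of $\ell_2,\ell_3,\ell_4$. By (a), it is not $\ell_{jl}$. ■

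Fix such a $\delta$, and then choose $\varepsilon$ as in Lemma 7.

**Lemma 9** *The line $\ell_{jl}$ of every good pair is critical.*

*Proof:* By (a), $f$ is below the line, so "beyond" means "above". The only corner above the line is $p^4$, which has weight $1-\varepsilon\tau$. Thus

$$\frac{1-w^+(\ell_{jl})}{\varepsilon}=\sum_{i\le M,\ i\text{ even}}2^{-i}\ -\sum_{z^i\text{ above }\ell_{jl}}2^{-i}.$$

By (b), the terms with $i<j$ cancel. By (c), the indices $j$ and $j+1$ together contribute $2^{-j}-2^{-j-1}$ if $j$ is even, and $2^{-j-1}$ if $j$ is odd. In both cases this is $2^{-j-1}$. The indices $i>j+1$ contribute less than $2^{-j-1}$ in absolute value. Therefore

$$0<1-w^+(\ell_{jl})<\varepsilon2^{-j}\le w^0(\ell_{jl}),$$

which is (1). ■

Each of blocks I–III offers $2g-1$ choices of $j$. The numbers of choices of $l$ are $2g+D$, $g+D$ and $D$, respectively. The number of good pairs is therefore

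$$3(2g-1)(k-1-5g)=\frac3{10}\Big(k-\frac72\Big)^2-30\Big(g-\frac{2k+3}{20}\Big)^2.$$

The subtracted term is at most $\frac{15}2$, so this number is at least $\frac3{10}k^2-3k$. By Lemmas 3, 7, 8 and 9, there is a facet whose polygon has at least this many sides. The proof of Theorem 3 is complete. ■

### 4.5 The non-spanning case

Dropping Assumption 1 costs at most one vertex in the general upper bounds.

**Theorem 4** *Suppose that $\operatorname{conv}(P_I)$ has dimension $n$, without requiring Assumption 1. Let $\alpha\cdot s\ge1$ be a facet in standard form with $\alpha_j>0$ for $j\in U$. Then $L_\alpha$ has at most*

$$\min\Big\{\tfrac12k(k+1)+5,\ \ \tfrac38k^2+3k+5\Big\}$$

*vertices.*

*Proof:* We may assume that $L_\alpha$ is two-dimensional. The polyhedron $Q$ still has the origin in its interior, but it may be unbounded. Lemma 1, Theorem 1, Corollary 1 and Lemma 6 hold with the same proofs.

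Let $G$ be a side of $L_\alpha$ with outer normal $c$. In the proof of Lemma 2, replace $\lambda_0$ by $\lambda_0^+$, or by $0$ if $U=\emptyset$. If the chosen minimizer is positive, we obtain a node as before.

Otherwise $c$ is a recession direction of $Q$, and the optimal value is $\sum_{j\in B}u_j(c\cdot r^j)^+$. All optimal vectors $s$ then agree in the coordinates with $c\cdot r^j\ne0$. Since $G$ is a side, $c\cdot r^j=0$ for some $j$.

If $H_j$ meets $Q$, it contains a half-line of $Q$ with direction $c$. If it does not, then $y\cdot r^j$ is bounded above on $Q$, and the face where it is maximal contains such a half-line. In either case, $c$ is the direction of an unbounded end of a chord or of a side of $Q$.

It therefore suffices to count these directions together with the nodes. The vertices of $Q$ and the directions of the unbounded ends of its sides number at most $e+1$ in total. Each chord has two ends, and each end is a boundary point or a direction. Hence the boundary nodes and the directions together number at most one more than the right side of (3). The rest of the count is unchanged. ■

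The extra vertex does occur for $k=0$. Let $f=(\frac12,-\frac12)$, and take the four rays from $f$ to the vertices of the unit square. Then $\sum_js_j\ge1$ is valid, and the four unit vectors are tight representations of integer points. The inequality defines a facet, and $L_\alpha$ is a pentagon with $f$ as a vertex.

### 4.6 Conclusion

Under Assumption 1, and for facets with positive coefficients on the unbounded variables, the quadrilaterals of [1] and the pentagons of [2] begin two different sequences. If the bounded variables have total weight at most one, each further bound adds exactly one vertex to the maximum. Without this restriction, two bounds already give heptagons, and the maximum is $\Theta(k^2)$.

We have not determined the leading constant. It remains open whether $v(k)/k^2$ converges, and where its limit points lie in the interval $[\frac3{10},\frac38]$.

## References

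[1] Andersen, K., Louveaux, Q., Weismantel, R., Wolsey, L.A.: Inequalities from two rows of a simplex tableau. In: IPCO 2007, *Lecture Notes in Computer Science*, vol. 4513, pp. 1–15. Springer (2007)

[2] Andersen, K., Louveaux, Q., Weismantel, R.: Mixed-integer sets from two rows of two adjacent simplex bases. Mathematical Programming **124**, 455–480 (2010). Statements are numbered as in the manuscript of December 9, 2009.

[3] Arkinstall, J.R.: Minimal requirements for Minkowski's theorem in the plane I. Bull. Austral. Math. Soc. **22** (1980)

[4] Basu, A., Hildebrand, R., Köppe, M.: Algorithmic and complexity results for cutting planes derived from maximal lattice-free convex sets. arXiv:1107.5068 (2011)

[5] Bern, M., Eppstein, D., Guibas, L., Hershberger, J., Suri, S., Wolter, J.: The centroid of points with approximate weights. In: ESA 1995, *Lecture Notes in Computer Science*, vol. 979, pp. 460–472. Springer (1995)

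[6] Cornuéjols, G., Margot, F.: On the facets of mixed integer programs with two integer variables and two constraints. Mathematical Programming **120**, 429–456 (2009)

[7] Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: *Linear Inequalities and Related Systems*, pp. 53–97. Princeton University Press (1956)

[8] Rörig, T., Witte, N., Ziegler, G.M.: Zonotopes with large 2D-cuts. arXiv:0710.3116 (2007)
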